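# Near-optimal deterministic bandit learning can multiply memory by the square of the mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a set of classifiers with $k$ labels can be learned deterministically with $M$ mistakes and $S$ bits of memory when the correct label is revealed after each round. It is known that $O(kM\ln k)$ mistakes then suffice when the learner is told only whether it was right. We show that the memory a deterministic learner needs to achieve this bound is, in the worst case,

$$\Theta(k^2M^2S\ln k)$$

bits. The upper bound holds for all parameters. The lower bound holds for every $k\ge3$, provided that $M$ is large and $M^2\log_2k\le S\le 2^{M/200}$. In the same range, a deterministic bandit learner limited to the original $S$ bits can be forced to make $\Omega(kM^3\ln k)$ mistakes.

**Keywords:** Mistake bounds, multiclass classification, bandit feedback, space complexity.

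## 1. Introduction

In the mistake-bound model (Littlestone, 1988), a learner knows a set $F$ of functions from a domain $X$ to a set of $k$ labels. An adversary hides a target $f\in F$ and presents inputs one at a time. After predicting a label for an input $x$, the learner is told

- the value $f(x)$, in the *standard model*, or
- only whether the prediction was right, in the *bandit model*.

All learners in this paper are deterministic. Let $\mathrm{opt}_{\rm std}(F)$ and $\mathrm{opt}_{\rm bandit}(F)$ be the best worst-case mistake bounds in the two models. Long (2017) proved that their ratio is at most $(1+o(1))k\ln k$, and that linear functions over a prime field make the leading constant tight. We will use the following non-asymptotic bound, valid for all $k\ge2$ (Daniely and Helbertal, 2013):

$$\mathrm{opt}_{\rm bandit}(F)\le 4(k\ln k)\,\mathrm{opt}_{\rm std}(F).\tag{1}$$

The algorithms behind these bounds run many copies of a standard learner. We ask how economical in memory such a conversion can be made. In particular, can it multiply memory, as it does mistakes, by a factor that depends only on $k$?

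With two labels it can, since the two models coincide. We show that with three labels it cannot. There are classes learnable with $M$ mistakes and $S$ bits in the standard model for which every bandit learner with $O(M)$ mistakes needs $\Omega(M^2S)$ bits. For general $k\ge 3$, making $O(kM\ln k)$ mistakes can require $\Omega(k^2M^2S\ln k)$ bits. These lower bounds hold for large $M$ when

$$M^2\log_2k\le S\le2^{M/200}.\tag{2}$$

We also prove a matching upper bound, for learners with no limit on computation. Thus, in the range (2), the worst-case memory is determined up to a constant factor in $k$, $M$ and $S$ simultaneously.

**Previous work.** The $O(k\ln k)$ price in mistakes goes back to Auer and Long (1999). Geneson (2021) repaired a lemma in Long's lower bound; we do not use that lemma. Geneson et al. (2025) studied mistake bounds under limits on the number of arithmetic operations.

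Raz (2018) proved that learning parities takes quadratic memory or exponentially many samples; see Garg et al. (2018, 2021) for extensions. Brown et al. (2022) gave problems in which a learner with nearly minimal sample size needs almost enough memory to store its sample. Memory bounds for prediction with expert advice were studied by Srinivas et al. (2022) and, for deterministic learners, by Woodruff et al. (2023). These papers do not compare the two kinds of feedback on a single class.

Our example combines expert advice with Long's linear functions, and our adversary uses a weighted form of his even-splitting lemma. The standard learner in Appendix A refines the pool algorithm of Woodruff et al. (2023). Discarding targets whose weight grows too large is a device from the work following Raz (see Garg et al., 2018). Drawing independent replicas from a posterior is also a known technique; see OpenAI (2026) for a recent use in memory lower bounds.

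## 2. Preliminaries and main results

### 2.1 Definitions

A learner has a set of states, one of which is initial. Its prediction is a function of its state and the current input. Its next state is a function of its state, the current input and the feedback. Both are arbitrary total functions. The learner *uses $S$ bits* if it has at most $2^S$ states, so only memory kept between rounds is counted.

For positive integers $k,M,S$, a *$(k,M,S)$-class* is a set of functions into a set of $k$ labels that has a standard learner using $S$ bits and making at most $M$ mistakes.

For real functions on $GF(p)^n$, write $\langle\phi,\psi\rangle=\sum_{\mathbf a}\phi(\mathbf a)\psi(\mathbf a)$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Entropy, denoted by $H$, is measured in nats.

### 2.2 Results

The lower bound is the main contribution.

**Theorem 1** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $k\ge3$ and $M\ge M_0$, and let $S$ satisfy (2). Then there is a finite $(k,M,S)$-class $F$, with $\mathrm{opt}_{\rm std}(F)\ge M/4$ and $\mathrm{opt}_{\rm bandit}(F)\ge ckM\ln k$, such that every deterministic bandit learner for $F$ with $S'$ bits and mistake bound $T$ satisfies the following.*

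*(a) If $T\le\lambda kM\ln k$, where $1\le\lambda\le cM$, then*
$$S'\ge \frac{c\,k^2M^2S\ln k}{\lambda^2}.$$

*(b) In all cases,*
$$T\ge \frac{c\,k^2M^3S\ln^2k}{S'+kS\ln k}.$$

For constant $\lambda$, part (a) is tight.

**Theorem 2** *For $k\ge2$, every $(k,M,S)$-class $F$ has a deterministic bandit learner that makes at most $\mathrm{opt}_{\rm bandit}(F)$ mistakes and uses $12k^2M^2S\ln k$ bits.*

The proofs also apply to a question about binary classes in the standard model. Let $F_1\oplus F_2=\{f_1\oplus f_2: f_1\in F_1, f_2\in F_2\}$.

**Corollary 3** *If $F_1$ and $F_2$ are $(2,M,S)$-classes on the same domain, then $F_1\oplus F_2$ can be learned with $O(M)$ mistakes and $O(M^2S)$ bits. If $M$ is large and (2) holds with $k=3$, there are such classes for which every deterministic learner with $O(M)$ mistakes needs $\Omega(M^2S)$ bits.*

### 2.3 The extremal case

Fix a prime $p$ and positive integers $n$ and $s$. Let

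$$I=\{1,\dots,ns\}\times\{0,\dots,p-2\}.$$

An input is a pair $(\mathbf x,B)$ with $\mathbf x\in GF(p)^n$ and $B\in\{0,1\}^I$. For $i=(q,g)\in I$ and $\mathbf a\in GF(p)^n$, define

$$f_{i,\mathbf a}(\mathbf x,B)=(B_i,\ \mathbf a\cdot\mathbf x+B_i\,g)\in\{0,1\}\times GF(p).$$

When $p=2$, we merge the pairs $(0,0)$ and $(1,1)$ into a single label. Let $F(p,n,s)$ be the resulting class. It has three labels if $p=2$, and $2p$ labels otherwise.

**Lemma 4** *If $4s\le(3/2)^n$, then $F(p,n,s)$ has a standard learner that makes at most $3n$ mistakes and uses $8s+(n+1)(n+2)\log_2p+\log_2(2n)$ bits. Also, $\mathrm{opt}_{\rm std}(F(p,n,s))\ge n$.*

**Proof:** See Appendix A. ∎

The standard learner sees both parts of the label, so it can learn $q$ and $(\mathbf a,g)$ separately. An answer of "no" does not say which part was wrong. As a result, each $i\in I$ acquires its own set of candidates for $\mathbf a$. We will show that a near-optimal bandit learner must spend about $pn\ln p$ bits per index $i$ on these sets.

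## 3. Lower bounds

Throughout this section, fix a bandit learner for $F(p,n,s)$ that uses $S'$ bits, and put

$$N=p^n,\qquad K=|I|,\qquad \nu=\frac1{p-1},\qquad m=\left\lfloor\frac{(p-1)\ln N}{100}\right\rfloor,\qquad D=S'+m\ln(2pN)+1.$$

We assume that $K\le N^{1/50}$ and that $n$ exceeds a suitable absolute constant. Then, for every $p$,

$$m\ge1,\qquad \max\{p,\ m+1,\ (1+\nu)^m\}\le N^{1/100},\qquad N^{1/200}\ge16.\tag{3}$$

The adversary always answers "no", and works in blocks of $m$ rounds. Within a block, the sets of candidates shrink. At the end of the block, many histories lead to the same state, and the adversary can pool their candidates. We will show that pooling recovers most of what was lost.

The adversary needs inputs that split many weight functions evenly at once. Let $\psi_{\mathbf x,z}(\mathbf a)$ be $1$ if $\mathbf a\cdot\mathbf x=z$, and $-\nu$ otherwise.

**Lemma 5** *If $\phi_1,\dots,\phi_L:GF(p)^n\to\mathbb R$ satisfy $\|\phi_\ell\|^2\le\gamma$, then there is an $\mathbf x$ such that $|\langle\phi_\ell,\psi_{\mathbf x,z}\rangle|\le\sqrt{2L\gamma}$ for all $\ell$ and $z$.*

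**Proof:** The sum $\sum_z\psi_{\mathbf x,z}(\mathbf a)\psi_{\mathbf x,z}(\mathbf a')$ equals $1+\nu$ if $\mathbf a\cdot\mathbf x=\mathbf a'\cdot\mathbf x$, and $-\nu(1+\nu)$ otherwise. If $\mathbf a\ne\mathbf a'$ and $\mathbf x$ is uniform, the first case has probability $1/p$, so the sum has mean zero. Hence

$$\mathbf E_{\mathbf x}\sum_{\ell,z}\langle\phi_\ell,\psi_{\mathbf x,z}\rangle^2=(1+\nu)\sum_\ell\|\phi_\ell\|^2\le2L\gamma,$$

and some $\mathbf x$ is no worse than the average. ∎

We now describe one block. It starts from a state $u$ and sets $A_i\subseteq GF(p)^n$, for $i\in I$. Call $i$ *active* if $|A_i|\ge N^{3/4}$, and suppose that some index is active. For active $i$, let $w_{i,0}$ be the uniform distribution on $A_i$. Put $\omega=N^{-1/2}$. Round $t=1,\dots,m$ goes as follows.

1. Apply Lemma 5 to the functions
$$w_{i,t-1},\qquad w_{i,t-1}^2/\omega,\qquad w_{i,t-1}\psi_{i,r}\quad(1\le r<t),\tag{4}$$
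for all active $i$, with $\gamma$ their largest squared norm. Let $\mathbf x_t$ be the first vector, in a fixed order, that satisfies the conclusion.
2. Draw $B_t\in\{0,1\}^I$ uniformly at random, present $(\mathbf x_t,B_t)$, and answer "no". Let $(b_t,z_t)$ be the learner's prediction. The merged label, or a label that the class does not use, is recorded as $(0,0)$.
3. For each active $i=(q,g)$, put $\psi_{i,t}=\psi_{\mathbf x_t,\,z_t-b_tg}$. Let $\sigma_{i,t}=-1$ if $B_{t,i}=b_t$, and $\sigma_{i,t}=1$ otherwise. Obtain $w_{i,t}$ from
$$w^+_{i,t}=w_{i,t-1}\,(1+\sigma_{i,t}\psi_{i,t})$$
by replacing every value greater than $\omega$ with zero.

All weights are nonnegative, and the whole block is determined by $\mathbf B=(B_1,\dots,B_m)$.

**Lemma 6** *For every $\mathbf B$ and every active $i$, the function $w_{i,m}$ is nonzero. Its normalization to a probability distribution $\pi_i$ has these properties.*

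*(i) If $\pi_i(\mathbf a)>0$, then $\mathbf a\in A_i$ and all $m$ predictions are wrong for $f_{i,\mathbf a}$.*

*(ii) For all $\mathbf a$, $\ \pi_i(\mathbf a)\le \exp(2N^{-1/5})\,|A_i|^{-1}\prod_{t=1}^m(1+\sigma_{i,t}\psi_{i,t}(\mathbf a))$.*

*(iii) For all $t\le m$, $\ |\langle\pi_i,\psi_{i,t}\rangle|\le2\nu$.*

**Proof:** See Appendix B. ∎

Say that $(u,(A_i)_{i\in I})$ is *$t$-reachable* if, for each $i$ and each $\mathbf a\in A_i$, some sequence of $t$ inputs makes the learner err in every round on the target $f_{i,\mathbf a}$ and finish in state $u$. The sequence may depend on the target. The next lemma is the pooling step.

**Lemma 7** *Let $R\in\{1,\dots,p\}$ and*
$$\Delta=\frac DR+2(R-1)\nu^2mK.$$
*Suppose that $(u,(A_i))$ is $t$-reachable and some index is active. Then there is a $(t+m)$-reachable $(v,(A'_i))$ such that $\emptyset\ne A'_i\subseteq A_i$ for active $i$, $A_i'=\emptyset$ for the other $i$, and*
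$$\sum_{i\ {\rm active}}\ln\frac{|A_i|}{|A'_i|}\le\Delta.$$

**Proof:** Sums and products over $i$ range over the active indices. Run a block from $u$. Let $U$ be the final state, and let $\tau=(\mathbf x_r,b_r,z_r)_{r\le m}$. Given $\mathbf B$, draw $\mathbf a_{i,1},\dots,\mathbf a_{i,R}$ from $\pi_i$ for each active $i$, all independently. Let $\alpha$ be the array of these draws. We first show that $(\tau,\alpha)$ has large entropy.

Fix values of $\tau$ and $\alpha$. Their probability is

$$\mathbf E_{\mathbf B}\Big[1_{\tau(\mathbf B)=\tau}\prod_{i}\prod_{j=1}^R\pi_i(\mathbf a_{i,j})\Big].$$

Bound each factor using Lemma 6(ii). The fixed value of $\tau$ determines the functions $\psi_{i,r}$ and the bits $b_r$, and we use these bits to define $\sigma_{i,r}$ for every $\mathbf B$. All factors are nonnegative, so we may drop the indicator. The $\sigma_{i,r}$ are then independent uniform signs. Since $2RKN^{-1/5}\le1$ by (3), this gives

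$$\mathbf{Pr}(\tau,\alpha)\le e\prod_i\Big(|A_i|^{-R}\prod_{r=1}^m\Lambda_{i,r}\Big),\tag{5}$$

where

$$\Lambda_{i,r}=\frac12\prod_{j=1}^R\big(1+\psi_{i,r}(\mathbf a_{i,j})\big)+\frac12\prod_{j=1}^R\big(1-\psi_{i,r}(\mathbf a_{i,j})\big).$$

Now regard $\tau$ and $\alpha$ as random again. Condition on $\mathbf B$, and write $\mu=\langle\pi_i,\psi_{i,r}\rangle$. The draws are independent, so

$$\mathbf E(\Lambda_{i,r}\mid\mathbf B)=\sum_{\ell\ge0}\binom R{2\ell}\mu^{2\ell}\le\exp\Big(\binom R2\mu^2\Big)\le\exp\big(2R(R-1)\nu^2\big).$$

Here we used $\binom R{2\ell}\le\binom R2^\ell/\ell!$ and Lemma 6(iii). By Jensen's inequality, $\mathbf E\ln\Lambda_{i,r}\le2R(R-1)\nu^2$. Taking expected logarithms in (5) yields

$$H(\tau,\alpha)\ge R\sum_i\ln|A_i|-1-2R(R-1)\nu^2mK.$$

On the other hand, $\tau$ has at most $(2pN)^m$ values and $U$ has at most $2^{S'}$ values, so

$$H(\tau,\alpha)\le m\ln(2pN)+S'+H(\alpha\mid U).$$

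Therefore some state $v$ of positive probability satisfies

$$H(\alpha\mid U=v)\ge R\Big(\sum_i\ln|A_i|-\Delta\Big).$$

For active $i$, let $A'_i$ be the union of the supports of $\pi_i$ over all $\mathbf B$ that lead to $v$. Given $U=v$, each $\mathbf a_{i,j}$ lies in $A'_i$. Hence $H(\alpha\mid U=v)\le R\sum_i\ln|A'_i|$, which proves the claimed inequality.

Finally, let $\mathbf a\in A'_i$. By Lemma 6(i), $\mathbf a\in A_i$, and some $m$ inputs take the learner from $u$ to $v$ while it errs in every round on $f_{i,\mathbf a}$. Appending them to the sequence that reaches $u$ for this target proves reachability. ∎

Repeating the pooling step gives the trade-off between memory and mistakes.

**Lemma 8** *The learner's mistake bound $T$ satisfies*
$$T\ge m,\qquad D\ge mK\min\{1,(m/T)^2\},\qquad T\ge \nu m^2K/D.$$

**Proof:** Fix $R$. Start from the initial state, with $A_i=GF(p)^n$ for all $i$. Consider

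$$\Phi=\sum_{i\in I}\ln\max\{1,\ |A_i|/N^{3/4}\}.$$

Initially $\Phi=(K\ln N)/4\ge25\nu mK$. While $\Phi>0$, some index is active, so Lemma 7 forces $m$ further mistakes on some target and decreases $\Phi$ by at most $\Delta$. Thus $T\ge m$, and

$$T\ge25\nu m^2K/\Delta.\tag{6}$$

Taking $R=1$ proves the third inequality.

For the second, we may assume that $D\le mK$. Take $R=\lceil\nu^{-1}\sqrt{D/(mK)}\,\rceil$, which is at most $p-1$. Then $\Delta\le3\nu\sqrt{DmK}$, and (6) gives $T\ge m\sqrt{mK/D}$. ∎

## 4. Upper bound

A *label set* of $F$ is a set of the form $\{f\in F:f(x)=y\}$. It is enough for a bandit learner to remember the label sets that its mistakes have ruled out.

**Lemma 9** *If $F$ has at most $L$ label sets, then it has a bandit learner that makes at most $\mathrm{opt}_{\rm bandit}(F)$ mistakes and uses $\mathrm{opt}_{\rm bandit}(F)\log_2(L+1)$ bits.*

**Proof:** The state is a list of label sets, initially empty. Let $V$ consist of the members of $F$ outside all of them. Given $x$, predict the label $y$ that an optimal bandit learner for $V$ would predict in its first round. If this is right, keep the state. Otherwise, append $\{f:f(x)=y\}$ to the list.

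The target always remains in $V$. Each mistake decreases $\mathrm{opt}_{\rm bandit}(V)$ by at least one, since the optimal learner for the old $V$, continued after "no", is a learner for the new $V$. So the number of mistakes and the length of the list are both at most $\mathrm{opt}_{\rm bandit}(F)$. ∎

Although $X$ may be arbitrarily large, a standard learner with little memory forces the number of label sets to be small.

**Lemma 10** *A $(k,M,S)$-class has at most $2^{3(k-1)MS}$ label sets.*

**Proof:** Fix the standard learner, with initial state $u_0$. Let $V_j(u)$ be the set of $f\in F$ for which some sequence of $j$ inputs makes this learner err in every round and finish in state $u$. Then $V_0(u_0)=F$, and $V_{M+1}(u)=\emptyset$ for every $u$.

Fix an input $x$ and distinct labels $y,y'$. We present $x$ repeatedly, always contradicting the learner. For $j=0,\dots,M$, choose $r_j\in\{y,y'\}$ different from the prediction on $x$ in state $u_j$, and let $u_{j+1}$ be the state reached after feedback $r_j$. The *record* of $(x,y,y')$ consists of $u_1,\dots,u_M$ and the $M+1$ bits that say whether $r_j=y$. There are at most $2^{MS+M+1}\le2^{3MS}$ records.

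For $f\in F$, let $j$ be the largest index in $\{0,\dots,M\}$ with $f\in V_j(u_j)$. Then $f(x)\ne r_j$, since otherwise $f$ would belong to $V_{j+1}(u_{j+1})$. Say that the record *accepts* $f$ if $r_j\neq y$. Whether this happens depends only on the record and on $f$. The record accepts every $f$ with $f(x)=y$, and no $f$ with $f(x)=y'$.

It follows that $\{f:f(x)=y\}$ is the set of functions accepted by the records of $(x,y,y')$ for all $y'\ne y$. Each label set is therefore determined by $k-1$ records. ∎

## 5. Putting it together

**Proof (of Theorem 1):** Let $p=2$ if $k\le5$, and otherwise let $p$ be the largest prime that is at most $k/2$. By Bertrand's postulate, $p>k/4$. Put $n=\lfloor M/3\rfloor$, $s=\lfloor S/16\rfloor$ and $F=F(p,n,s)$, adding unused labels if needed.

For large $M$, condition (2) gives $4s\le(3/2)^n$ and

$$(n+1)(n+2)\log_2p+\log_2(2n)\le S/2.$$

By Lemma 4, $F$ is a $(k,M,S)$-class with $\mathrm{opt}_{\rm std}(F)\ge M/4$. Condition (2) also gives

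$$K\le pn\,2^{M/200}\le p^{1+\log_2n+(3n+2)/200}\le N^{1/50},$$

so Section 3 applies. With absolute implied constants,

$$m=\Theta(kM\ln k),\qquad K=\Theta(kMS),\qquad \nu=\Theta(1/k),$$

and, using (2) once more,

$$D=S'+O(kM^2\ln^2k)=S'+O(kS\ln k).$$

The first inequality of Lemma 8, applied to the learner of Lemma 9, gives the lower bound on $\mathrm{opt}_{\rm bandit}(F)$. The third inequality gives (b). Under the hypothesis of (a), the second gives

$$S'+O(kS\ln k)=\Omega(k^2M^2S\ln k/\lambda^2).$$

If $\lambda\le cM$ for a small enough $c$, the second term on the left is at most half of the lower bound on the right. This proves (a). ∎

**Proof (of Theorem 2):** By Lemmas 9 and 10, $3kMS\cdot\mathrm{opt}_{\rm bandit}(F)$ bits suffice. Now apply (1). ∎

**Proof (of Corollary 3):** For binary classes the two models coincide. A label set of $F_1\oplus F_2$ is determined by one label set of $F_1$, one of $F_2$, and one bit. By Lemma 10, there are at most $2^{6MS+1}$ of them. Auer and Long (1999) showed that a Boolean combination of two binary classes has a mistake bound at most a constant times the sum of their mistake bounds. Lemma 9 now gives the upper bound.

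For the lower bound, use the parameters chosen above for $k=3$. Let $F_1$ consist of the functions $(\mathbf x,B)\mapsto B_i$, and let $F_2$ consist of the functions $(\mathbf x,B)\mapsto\mathbf a\cdot\mathbf x$. The subroutine of Appendix A learns $F_1$, and storing independent equations learns $F_2$, so both are $(2,M,S)$-classes.

Run the adversary of Section 3 against a learner for $F_1\oplus F_2$, recording a prediction $\hat y$ as $(0,\hat y)$. Appendix B shows that, when $\pi_i(\mathbf a)>0$, the pair $(B_{t,i},\mathbf a\cdot\mathbf x_t)$ differs from the recorded pair in exactly one coordinate. Its sum modulo 2 therefore differs from $\hat y$. So Lemma 6(i) still holds, and the rest of the proof of Theorem 1(a) is unchanged. ∎

For fixed $k$, Theorem 1(b) is tight for our class. Divide $I$ into groups of size at most $G$, and treat the groups in turn. Within a group, predict by a plurality vote of its surviving targets, and move on when none survive. For each mistake in the current group, store $\mathbf x$, the prediction and the $G$ relevant bits of $B$. Each group costs $O(M)$ mistakes, and the memory is $O(M^2+MG)$. With $G=\Theta(S'/M)$, this gives $O(M^3S/S')$ mistakes using $S'$ bits, for every $S'$ between a large constant times $S$ and $M^2S$.

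## 6. Two open problems

For fixed $k$, our class can be learned with $O(S)$ bits once $O(M^3)$ mistakes are allowed. Is there a class that needs $\Omega(M^2S)$ bits for every mistake bound polynomial in $M$?

Our adversary relies on always answering "no". Does the quadratic dependence on $M$ persist for randomized learners, with expected mistakes measured against a target fixed in advance?

## Appendix A. Proof of Lemma 4

We first give a subroutine for $ns$ experts with binary advice, one of whom is always right. Divide the experts into $n$ batches of size $s$. Keep a pool, which initially contains the first batch. An expert in the pool has weight $(3/2)^j$, where $j$ is the number of mistakes that the subroutine has made since the expert entered. Predict by weighted majority. After a mistake, remove the experts in the pool who were wrong, and admit the next batch if there is one. In other rounds, change nothing.

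A mistake takes the total weight from $W$ to at most $3W/4+s$, so the total never exceeds $4s$. The correct expert enters after at most $n-1$ mistakes and never leaves. Since $4s\le(3/2)^n$, there are at most $2n-1$ mistakes.

The state consists of the number of mistakes and the pool. The number of mistakes determines the weight that each admitted expert would have, and at most $s$ experts share each weight. The number of pools of total weight at most $4s$ is therefore at most

$$\sum_{P}e^{4s-\mathrm{weight}(P)}\le e^{4s}\prod_{j\ge0}\big(1+e^{-(3/2)^j}\big)^s\le e^{5s}\le2^{8s},$$

where $P$ ranges over the sets of admitted experts and we used $\sum_{j\ge0} e^{-(3/2)^j}<1$. So the subroutine uses $8s+\log_2(2n)$ bits.

Now let the target be $f_{i,\mathbf a}$, with $i=(q,g)$. In addition to the state of the subroutine, the learner stores linearly independent equations satisfied by $(\mathbf a,g)\in GF(p)^{n+1}$. These take $(n+1)(n+2)\log_2p$ bits.

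Given $(\mathbf x,B)$, put $z_b=(\mathbf x,b)\cdot(\mathbf a,g)$ for $b\in\{0,1\}$. The correct pair is $(B_i,z_{B_i})$. Call $z_b$ *known* if $(\mathbf x,b)$ is in the span of the stored coefficient vectors. There are three cases.

- If neither value is known, predict $(0,0)$.
- If only $z_b$ is known, predict $(b,z_b)$.
- If both are known, then so is $g=z_1-z_0$. Give the advice $(B_{(q',g)})_{q'\le ns}$ to the subroutine, obtain its prediction $b$, and predict $(b,z_b)$.

The state changes only after a mistake. In that event the learner can recover the correct pair, even when $p=2$. In the first case, the correct label is not the merged one. In the other two cases, $B_i=1-b$, and this bit together with the label identifies the pair.

A mistake in the first two cases supplies a new independent equation, which can happen at most $n+1$ times. A mistake in the third case is a mistake of the subroutine, and is reported to it. The total is at most $3n$.

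Finally, take $B=\mathbf 0$ and let $\mathbf x$ run through the $n$ unit vectors. The labels $(0,a_1),\dots,(0,a_n)$ can be chosen independently, so an adversary can force $n$ mistakes. ∎

## Appendix B. Proof of Lemma 6

Put $\varepsilon=\sqrt{2K(m+1)\omega}$ and $\eta=4mN^{1/100}\varepsilon$. From (3) and $K\le N^{1/50}$, we have

$$N^{-1/4}\le\varepsilon\le2N^{-0.235},\qquad 4\varepsilon\le\eta,\qquad 2m\eta\le16N^{-0.205}\le N^{-1/5}\le\nu/3.$$

We omit the index $i$. Each $\psi_t$ satisfies $|\psi_t|\le1$ and

$$\psi_t^2=\nu+(1-\nu)\psi_t.\tag{7}$$

Let $\kappa_t=\|w_t\|^2/\omega$. We prove by induction on $t$, for all active indices together, that

$$\kappa_t\le(3t+1)(1+\nu)^t\varepsilon\le\eta\le1.$$

For $t=0$, we have $\kappa_0=1/(\omega|A|)\le N^{-1/4}\le\varepsilon$. Assume the claim for $t-1$. There are at most $K(m+1)$ functions in (4). Each is bounded in absolute value by the corresponding $w_{t-1}$, so its squared norm is at most $\omega$. By Lemma 5, every function $\phi$ in (4) satisfies

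$$|\langle\phi,\psi_t\rangle|\le\varepsilon.\tag{8}$$

Using (7) and (8),

$$\kappa_t\le\frac{\|w_t^+\|^2}{\omega}=\Big\langle\frac{w_{t-1}^2}{\omega},\ 1+\nu+(2\sigma_t+1-\nu)\psi_t\Big\rangle\le(1+\nu)\kappa_{t-1}+3\varepsilon,$$

which completes the induction. It also shows that the total weight replaced by zero in round $t$ is at most $\|w_t^+\|^2/\omega\le\eta$.

Let $Z_t=\sum_{\mathbf a}w_t(\mathbf a)$. In each round, the multiplication changes this sum by at most $\varepsilon$, by (8), and the zeroing changes it by at most $\eta$. Hence $|Z_t-1|\le2t\eta$, and

$$Z_m\ge1-N^{-1/5}\ge\exp(-2N^{-1/5}).$$

So $w_m$ is nonzero. Since zeroing only decreases weights, (ii) follows.

For (iii), equations (7) and (8) give

$$|\langle w_t,\psi_t\rangle|\le|\langle w_{t-1},\psi_t+\sigma_t\psi_t^2\rangle|+\eta\le\nu Z_{t-1}+2\varepsilon+\eta\le\nu+2t\eta.$$

In each later round $r$, the function $w_{r-1}\psi_t$ is among those in (4). The inner product with $\psi_t$ therefore changes by at most $\varepsilon+\eta\le2\eta$ in that round. It follows that $|\langle w_m,\psi_t\rangle|\le\nu+2m\eta\le4\nu/3$. Dividing by $Z_m\ge2/3$ proves (iii).

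For (i), suppose that $w_{i,m}(\mathbf a)>0$. Then $\mathbf a\in A_i$, and $1+\sigma_{i,t}\psi_{i,t}(\mathbf a)>0$ for every $t$. If $\sigma_{i,t}=1$, the correct pair differs from $(b_t,z_t)$ in its first coordinate. If $\sigma_{i,t}=-1$, then $B_{t,i}=b_t$ and $\mathbf a\cdot\mathbf x_t+b_tg\ne z_t$, so it differs in its second coordinate. This proves (i) for $p\ge3$.

When $p=2$, we have $g=0$ and $\nu=1$, so positivity forces $\psi_{i,t}(\mathbf a)=\sigma_{i,t}$. The correct pair then differs from $(b_t,z_t)$ in exactly one coordinate. The two merged pairs differ in both coordinates, so the prediction is wrong in this case too. ∎
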